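\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{Super-Resolution From Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-bit sensing framework of Chi and Fu, each sensor compares the energies of a data stream along two sketching vectors and reports which is larger. We determine how many such bits are needed when the covariance is an $n\times n$ Toeplitz matrix of fixed rank $r$ and the sketching vectors are designed arbitrarily but non-adaptively. To locate $r$ modes of comparable power to accuracy $\delta\le 1/n$, with no separation assumption, the optimal number of bits is of order $\log n+(n\delta)^{-1}(\log(1/\delta)/\log n)^{r-1}$. This holds for all $\delta\ge\exp(-n^{1/(10r)})$. Gaussian sketching vectors need at least order $(n\delta)^{-(2r-1)}$ bits with any estimator. To learn the principal subspace when $r\ge3$ and the condition number is at most $\kappa\le n^{O(1)}$, the optimal number of bits is of order $\log n+\sqrt\kappa$, whereas Gaussian vectors need at least order $\kappa$. The optimal design nests random nulling filters at randomly guessed scales. The matching lower bound shows, through an estimate of Beurling, that no sketch can be useful at many more scales.
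\end{abstract}

\section{Introduction}
Sensor networks for spectrum monitoring and array processing often have very little bandwidth to their fusion center. Chi and Fu \cite{chifu} proposed that each sensor send one bit, which indicates the larger of the energies of a data stream in $\mathbb{C}^n$ along two sketching vectors. In these applications the covariance is a low-rank Toeplitz matrix, determined by a few frequencies, or \emph{modes}. For rank one, they proved that order $\log^4n$ Gaussian comparisons recover the principal subspace, and they left higher ranks open. Their experiments suggest that close modes and poor conditioning make the problem harder. This raises three questions:
\begin{itemize}
\item \textbf{Resolution:} how many bits are needed to locate the modes to an accuracy finer than the Rayleigh scale $1/n$?
\item \textbf{Conditioning:} how must the cost of learning the subspace grow with the condition number?
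\item \textbf{Design:} how much of this cost is due to the Gaussian sketching vectors, and how much is inherent in comparing energies?
\end{itemize}

\subsection{Contributions of this paper}
We consider every fixed rank $r$, every non-adaptive choice of sketching vectors, and every estimator. For a target accuracy $\delta\le1/n$, put
\begin{equation}\label{eq:SL}
S=\frac1{n\delta},\qquad \Lambda=\frac{\log(1/\delta)}{\log n}.
\end{equation}
The number $S$ is the super-resolution factor. Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that the optimal number of bits for locating the modes is of order
\begin{equation}\label{eq:law}
\log n+S\,\Lambda^{r-1},\qquad\text{for }\exp(-n^{1/(10r)})\le\delta\le 1/n .
\end{equation}
The modes may be arbitrarily close to one another. Gaussian sketches require at least order $S^{2r-1}$ bits (Theorem~\ref{thm:gauss}). Designing the sketches therefore lowers the exponent of $S$ from $2r-1$ to one. Each additional mode then costs a factor $\Lambda$, and no design avoids this factor.

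For the principal subspace, let $r\ge3$ and let the condition number be at most $\kappa\le n^{O(1)}$. We show that order $\log n+\sqrt\kappa$ bits are necessary and sufficient for constant accuracy (Theorems~\ref{thm:upper} and~\ref{thm:sublower}), while Gaussian sketches require at least order $\kappa$. The guarantee available from \cite[Theorem 2]{chifu} at these ranks does not use the Toeplitz structure, and asks for order $\kappa^{2r-2}n\log n$ bits.

As in the recovery theorems of \cite{chifu}, the bits are computed from the true covariance. We also show that the upper bounds persist with logarithmically many Gaussian samples per sensor or, with exact bits, under white noise of any unknown power.

\subsection{Related work}
Energy comparisons were used for phase retrieval by Mroueh and Rosasco \cite{mroueh}. The closest model to \cite{chifu} for spectra is the frugal sensing of Mehanna and Sidiropoulos \cite{frugal}, in which the output power of a filter is compared with a threshold. When the total power is known, such a measurement is an energy comparison. The design in Algorithm~\ref{alg} uses only this special form, so \eqref{eq:law} also holds for non-adaptive frugal sensing with known total power.

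Fu and Chi \cite{fuchi} recover a spectrally sparse signal with relative error of order $\sqrt{r\log n/m}$ from $m$ signs of Gaussian linear measurements. G\"unt\"urk and Li \cite{gunturk} obtain exponentially small error with a quantizer that carries a state from one measurement to the next. Both guarantees assume separation above the Rayleigh scale. Recent work also treats Toeplitz covariance estimation from entrywise quantized snapshots \cite{cheng} and algorithms for direction finding from quantized magnitudes \cite{lu}. We know of no earlier matching bounds for designed comparisons and unseparated modes.

For unquantized Fourier data with additive errors, super-resolution amplifies the error by a power of $S$ that grows with the number of modes \cite{donoho,demanet,batenkov}, even for positive sources \cite{liu}. Our Gaussian lower bound transfers the moment-matching examples of that literature to bits. The law \eqref{eq:law} is different because a designed filter can cancel modes before quantization takes place.

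The design borrows several ideas. Discarding locations that contradict a negative test is standard in group testing \cite{group}, whose methods have been used for one-bit support recovery \cite{gopi}. Random flat filters isolate frequencies in sparse Fourier algorithms \cite{hikp}. Band-limited functions can oscillate arbitrarily fast on a short interval \cite{ferreira}, and measuring energy in suitably chosen modes overcomes the Rayleigh limit in optics \cite{tsang}. Our contribution is a multiscale combination of these ideas that needs no knowledge of the modes, together with a proof that it is optimal. The analytic input to that proof is a minimum modulus estimate of Beurling \cite{beurling}.

\subsection{Organization of this paper and notations}
Section~\ref{sec:model} gives the model and the design, Section~\ref{sec:upper} the estimators, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

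Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\F$ is the Frobenius norm. The distance on $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$ is $d$, and $\sign(0)=-1$. We fix $r\ge1$, $0<w_0\le1/(2r)$ and $0<\epsilon\le1/4$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these three numbers. Throughout, $n$ is sufficiently large in terms of them.

\section{One-Bit Sampling With Designed Sketches}\label{sec:model}
Let $\bv(\theta)=[1,e^{\ii\theta},\dots,e^{\ii(n-1)\theta}]^T$. A singular positive semidefinite Toeplitz matrix has a unique Vandermonde decomposition
\[
\bSigma=\sum_k w_k\bv(\theta_k)\bv(\theta_k)^H,\qquad w_k>0,
\]
with as many terms as its rank. We write $\Theta=\{\theta_k\}$ for the modes and $\bP$ for the orthogonal projector onto the range of $\bSigma$. The bits ignore scaling, so we normalize the powers by $\sum_kw_k=1$. Sensor $i$ holds $\ba_i,\bb_i\in\mathbb{C}^n$ and sends
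\begin{equation}\label{eq:bit}
y_i=\sign\big(\ba_i^H\bSigma\ba_i-\bb_i^H\bSigma\bb_i\big)=\sign\Big(\sum_kw_kp_i(\theta_k)\Big),\qquad p_i=|\ba_i^H\bv|^2-|\bb_i^H\bv|^2 .
\end{equation}
Here $p_i$ belongs to the space $\cP$ of real trigonometric polynomials of degree less than $n$. Every $p\in\cP$ occurs: write $p=\mathrm{Re}(\bc^H\bv)$ and use the vectors $(\bc\pm\be_1)/2$.

A \emph{scheme} consists of a probability distribution on lists $(\ba_i,\bb_i)_{i\le m}$ and an estimator that sees the list and the bits. It solves a task if its output is correct with probability at least $2/3$ for each allowed $\bSigma$. We study two tasks.
\begin{itemize}
\item \textbf{Mode estimation.} There are at most $r$ modes, each of power at least $w_0$. The output must be a closed set within Hausdorff distance $\delta$ of $\Theta$. The least sufficient $m$ is denoted by $m_{\rm mode}(n,\delta)$.
\item \textbf{Subspace estimation.} The rank is exactly $r$, and the nonzero eigenvalues satisfy $\lambda_1/\lambda_r\le\kappa$. The output must be a projector $\widehat\bP$ with $\|\widehat\bP-\bP\|\le\epsilon$. The least sufficient $m$ is denoted by $m_{\rm sub}(n,\kappa)$.
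\end{itemize}

\subsection{How often can one filter exclude a location?}
A filter that is small at every mode and large at $\theta_*$ has low output energy, which certifies that there is no strong mode at $\theta_*$. The next lemma gives a random filter that does this without knowing $\Theta$ or $\theta_*$. Its proof is in Appendix~\ref{app:filter}.

\begin{lemma}\label{lem:filter}
Let $0<h\le n^{-1/2}$ and $H\ge1$, with $\max\{\log(1/h),H\}\le n^{1/(9r)}$. There is a random real trigonometric polynomial $A$ of degree less than $n/2$, with $|A|\le e^n$, that has the following property. For any $\Theta$ with $|\Theta|\le r$ and any $\theta_*$ with $h\le d(\theta_*,\Theta)\le2h$, with probability at least
\begin{equation}\label{eq:success}
c\,\min\Big\{1,\frac{nh}H\Big\}\Big(\frac{\log n}{\log(1/h)}\Big)^{r-1},
\end{equation}
we have $|A|\le1/2$ on $\Theta$ and $A\ge e^H$ within distance $ch$ of $\theta_*$.
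\end{lemma}

The distances from $\theta_*$ to the modes can lie at any of about $\log(1/h)$ logarithmic scales. Our filter can place nulls at about $\log n$ of these scales, and it zooms through the others. All the zooms land on $\theta_*$ with probability about $nh/H$. The scale of the nearest mode is known, but those of the other $r-1$ modes must be guessed, which gives the last factor in \eqref{eq:success}.

\subsection{The sampling strategy}
Repeating the filter over dyadic values of $h$ excludes all wrong locations at once. The following statement is proved in Appendix~\ref{app:design}.

\begin{prop}\label{prop:design}
Let $\exp(-\frac12n^{1/(9r)})\le\delta\le1/n$. There is a random list of $m\lesssim\log n+S\Lambda^{r-1}$ real trigonometric polynomials $A_i$ of degree less than $n/2$, with $|A_i|\le e^n$, such that for each $\Theta$ with $|\Theta|\le r$ the following holds with probability at least $0.9$. For every $\theta$ with $d(\theta,\Theta)\ge\delta$, some $i$ satisfies
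\[
\max_{\Theta}|A_i|\le\frac12\qquad\text{and}\qquad A_i(\theta)\ge\frac{d(\theta,\Theta)}{\delta}.
\]
\end{prop}

Each $A_i$ has at most $n$ Fourier coefficients, so $|A_i|=|\ba_i^H\bv|$ for some $\ba_i\in\mathbb{C}^n$. This gives Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Sampling With Nulling Filters}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $A_1,\dots,A_m$ from Proposition~\ref{prop:design}.
\STATE Sensor $i$ uses $\ba_i$ with $|\ba_i^H\bv|=|A_i|$ and $\bb_i=\be_1$. It sends $y_i=\sign(E_i-1)$, where $E_i=\sum_kw_kA_i(\theta_k)^2$.
\STATE The fusion center forms $\Gamma(\theta)=\max\{|A_i(\theta)|:y_i=-1\}$, with $\max\emptyset=0$.
\end{algorithmic}
\end{algorithm}

\section{Estimators and Performance Guarantees}\label{sec:upper}
\subsection{The mode and subspace estimators}
We use only the following property of the bits:
\begin{equation}\label{eq:margin}
y_i=-1\ \text{ if }E_i\le1/2,\qquad y_i=1\ \text{ if }E_i>2 .
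\end{equation}
Call a pair $(\theta,w)\in\mathbb{T}\times(0,1]$ \emph{plausible} if $w\Gamma(\theta)^2\le2$. Every true pair $(\theta_k,w_k)$ is plausible, because $y_i=-1$ implies $w_kA_i(\theta_k)^2\le E_i\le2$. On the event of Proposition~\ref{prop:design}, we have $\Gamma(\theta)\ge d(\theta,\Theta)/\delta$ whenever $d(\theta,\Theta)\ge\delta$. Hence, on that event,
\begin{equation}\label{eq:plausible}
(\theta,w)\text{ plausible}\quad\Longrightarrow\quad d(\theta,\Theta)\le\delta\sqrt{2/w}.
\end{equation}

The mode estimator returns $\widehat\Theta=\{\theta:w_0\Gamma(\theta)^2\le2\}$. The subspace estimator returns the projector of any allowed matrix all of whose pairs are plausible; the true $\bSigma$ is one such matrix. To analyze it we need two elementary facts, proved in Appendix~\ref{app:vander}. A separation bound similar to the first appears in \cite[Lemma C.10]{eldar}.

\begin{lemma}\label{lem:vander}
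(a) If $\bSigma$ has rank $r$ and $\lambda_1/\lambda_r\le\kappa$, then for every $k$,
\[
\frac1{n\sqrt{r\kappa w_k}}\le\min\Big\{\frac1n,\ \min_{l\ne k}d(\theta_k,\theta_l)\Big\}.
\]
(b) Moving one of $r$ distinct modes by a distance $t$, to a point different from the other modes, changes $\bP$ by at most $nt$ in spectral norm.
\end{lemma}

\begin{theorem}\label{thm:upper}
For $\exp(-n^{1/(10r)})\le\delta\le1/n$ and $1\le\kappa\le\exp(n^{1/(10r)})$,
\[
m_{\rm mode}(n,\delta)\lesssim\log n+S\Lambda^{r-1},\qquad
m_{\rm sub}(n,\kappa)\lesssim\log n+\sqrt\kappa\,\Big(1+\frac{\log\kappa}{\log n}\Big)^{r-1}.
\]
\end{theorem}
\begin{proof}
For the modes, run Algorithm~\ref{alg} with $\delta\sqrt{w_0/2}$ in place of $\delta$. Then $\widehat\Theta$ contains $\Theta$ and, by \eqref{eq:plausible}, lies within distance $\delta$ of it.

For the subspace, run it with $\delta=\epsilon/(2rn\sqrt{r\kappa})$, and let $(\theta'_k,w'_k)$ be the pairs of the selected matrix. By \eqref{eq:plausible} and Lemma~\ref{lem:vander}(a),
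\[
d(\theta_k',\Theta)\le\frac\epsilon r\min\Big\{\frac1n,\ \min_{l\ne k}d(\theta'_k,\theta'_l)\Big\}.
\]
Thus different $\theta_k'$ have different nearest points in $\Theta$, and this matching is a bijection. Move the $\theta_k'$ to their matches one at a time. The modes stay distinct, so Lemma~\ref{lem:vander}(b) gives $\|\widehat\bP-\bP\|\le\epsilon$.
\end{proof}

\subsection{Extensions to imperfect measurements}
The slack in \eqref{eq:margin} gives three separate extensions.

\emph{Finite samples.} Suppose each sensor averages $T\ge C\log(2m)$ independent $\mathcal{CN}(0,\bSigma)$ samples. Each empirical energy is its mean times an average of $T$ standard exponential variables. By a Chernoff bound and a union bound, all $2m$ energies are within a factor $\sqrt2$ of their means with probability at least $0.9$. Then \eqref{eq:margin} holds, and Theorem~\ref{thm:upper} is unchanged.

\emph{White noise.} Suppose the bits are computed from $\bSigma+\sigma^2\boldsymbol{I}$, with $\sigma$ arbitrary and unknown. Draw the $A_i$ for dimension $n'=\lfloor c'n\rfloor$, where $c'$ is a small constant. The mean $\mu_i$ of $A_i^2-1$ over $\mathbb{T}$ then satisfies $|\mu_i|\le e^{2n'}$. Split $\mathbb{T}$ into $2r+1$ equal arcs with centers $\psi_l$, and let $V_l$ be $\cos^{2n-2}((\theta-\psi_l)/2)$ normalized to have mean one. Outside the $l$th arc, $V_l\le2ne^{-cn}$.

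Replace sensor $i$ by the $2r+1$ comparisons $A_i^2-1-\mu_iV_l\in\cP$. Each has mean zero, so its two sketching vectors have equal norms and the noise cancels. At least $r+1$ arcs contain no mode. For those arcs $|\mu_iV_l|\le1/2$ on $\Theta$ if $c'$ is small enough, so the majority of the $2r+1$ bits obeys \eqref{eq:margin}. Theorem~\ref{thm:upper} is again unchanged.

\emph{Flipped bits.} Independent flips with a fixed probability below $1/2$ are corrected by repeating each comparison $O(\log m)$ times, with a constant that depends on that probability.

\section{Lower Bounds}\label{sec:lower}
\subsection{Two elementary bounds}
Call two allowed matrices \emph{incompatible} if no output is correct for both. Suppose that a random incompatible pair receives different bits from each sensor with probability at most $\varrho$. The two success probabilities sum to at most $1+m\varrho$, so
\begin{equation}\label{eq:twopoint}
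m\ge1/(3\varrho).
\end{equation}
To cover all schemes, it suffices to bound this probability for each fixed $p\in\cP$.

Take $r$ modes of equal power, with $r-1$ of them fixed in $[2,3]$. Place the last at $x$ or at $x+3\delta$, where $x$ is uniform on $[0,1]$. The bits can differ only if a fixed nonzero polynomial of the form $p+\text{constant}$ vanishes in $[x,x+3\delta]$. It has fewer than $2n$ zeros, so $\varrho\le6n\delta$ and $m_{\rm mode}\gtrsim S$.

Next, take $\lfloor n/r\rfloor$ disjoint $r$-subsets of the grid $2\pi\mathbb{Z}/n$, with equal powers. These matrices have condition number one and orthogonal ranges, and they are pairwise incompatible in both tasks. Once the randomness of a scheme is fixed, it has at most $2^m$ outputs. Hence $2^m\ge\frac23\lfloor n/r\rfloor$, and both tasks need $m\gtrsim\log n$.

\subsection{Sample complexity of mode estimation}
It remains to obtain the factor $\Lambda^{r-1}$. Our hard instance is a symmetric pair of modes at a random scale, with $r-2$ further modes at larger random scales. The first lemma shows that a polynomial can be small, relative to its variation near the pair, at only about $\log n$ of the larger scales. It is proved in Appendix~\ref{app:scales}.

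\begin{lemma}\label{lem:scales}
Let $q\in\cP$ be nonconstant, $x\in\mathbb{R}$, $0<\rho\le1/2$ and $\lambda\ge1$. Let $\omega$ be the oscillation (maximum minus minimum) of $q$ on $[x-\rho,x+\rho]$, and let
\[
E=\big\{t\in[\rho,1]:\min\{|q(x+t)|,|q(x-t)|\}\le\lambda\omega\big\}.
\]
Then $\int_Edt/t\le C\log\big(\lambda n\log(2/\rho)\big)$.
\end{lemma}

The second lemma, proved in Appendix~\ref{app:pair}, shows that a polynomial senses the width of a symmetric pair at only about $\log n$ scales per critical point. We call a variable \emph{log-uniform} if its logarithm is uniformly distributed.

\begin{lemma}\label{lem:pair}
Let $h=e^{-L}$ with $16\log n\le L\le n$, and put $R=h^{1/8}$. Fix a nonconstant $q\in\cP$ and $x_0\in\mathbb{R}$. Let $N$ count the zeros of $q'$, with multiplicity, in the complex disk $|z-x_0|\le3R$. Draw $x$ uniformly from $[x_0-R,x_0+R]$ and, independently, $s$ log-uniformly from $[h,R^4]$. Then $F(x,s)=q(x+s)+q(x-s)$ satisfies
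\[
\mathbb{P}\big[\sign F(x,s)\ne\sign F(x,s+h)\big]\le\frac{Ch}R\Big(\frac{N\log n}L+nR^3\Big).
\]
The probability is zero unless $q$ has a zero in $J=[x_0-2R,x_0+2R]$.
\end{lemma}

\begin{theorem}\label{thm:lower}
For $e^{-n}\le\delta\le1/n$, we have $m_{\rm mode}(n,\delta)\gtrsim\log n+S\Lambda^{r-1}$.
\end{theorem}
\begin{proof}
Put $h=3\delta$, $L=\log(1/h)$ and $R=h^{1/8}$. By the elementary bounds, we may assume $r\ge2$ and $L\ge16\log n$. Draw $x_0$ uniformly from $[0,2\pi)$, and draw $x,s$ as in Lemma~\ref{lem:pair}. Independently, for $1\le j\le r-2$, draw $t_j$ log-uniformly from $[R^{1/2},1]$ and $u_j$ uniformly from $[1,2]$.

Before normalization, the first matrix has power $u_j$ at $x_0+t_j$ and power one at each of $x\pm s$. The second has $s+h$ in place of $s$. All normalized powers are at least $1/(2r)$. The two sets of modes are at Hausdorff distance $h>2\delta$, so the matrices are incompatible.

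A constant $p$ does not distinguish them. For nonconstant $p\in\cP$, the two bits are the signs in Lemma~\ref{lem:pair} for
\[
q=p+\frac12\sum_{j=1}^{r-2}u_j\,p(x_0+t_j).
\]
Since $q'=p'$, the number $N$ depends only on $x_0$. Also $p'$ has fewer than $2n$ complex zeros per period, so $\mathbb{E}N\le2nR$.

We claim that, for every $x_0$,
\begin{equation}\label{eq:zero}
\mathbb{P}[q\text{ has a zero in }J\mid x_0]\lesssim(\log n/L)^{r-2}.
\end{equation}
This is trivial for $r=2$. Otherwise let $\omega$ be the oscillation of $p$ on $J$. By Lemma~\ref{lem:scales} with $\rho=2R$ and $\lambda=n^r$, each of the independent events $|p(x_0+t_j)|\le n^r\omega$ has probability $O(\log n/L)$. If the $j$th event fails, condition on everything except $u_j$. A zero of $q$ in $J$ then confines $u_j$ to an interval of length at most $2n^{-r}\le2L^{-r}$. This proves \eqref{eq:zero}.

Lemma~\ref{lem:pair} and \eqref{eq:zero} show that the bits differ with probability
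\[
\lesssim\frac hR\Big(nR\Big(\frac{\log n}L\Big)^{r-1}+nR^3\Big)\lesssim nh\Big(\frac{\log n}L\Big)^{r-1},
\]
where we used $R^2=e^{-L/4}\lesssim L^{-r}$. Now apply \eqref{eq:twopoint}.
\end{proof}

\subsection{Sample complexity of subspace estimation}
Even when the rank is known, the estimator must discover which apparent mode is really a close pair.

\begin{theorem}\label{thm:sublower}
For $r\ge3$ and $\kappa\ge1$, we have $m_{\rm sub}(n,\kappa)\gtrsim\log n+\sqrt\kappa$.
\end{theorem}
\begin{proof}
Put $h=C_1/(n\sqrt\kappa)$ for a large constant $C_1$. We may assume $nh\le1$, since otherwise the bound $\log n$ suffices. Draw independent centers $\phi_k$ uniformly from $[2\pi k/r,\,2\pi k/r+1/r]$, for $1\le k\le r-1$. Let $\bSigma_0$ have equal powers at these centers. For $l=1,2$, obtain $\bSigma_l$ by splitting the power at $\phi_l$ equally between $\phi_l\pm h$.

Index the coordinates by $\nu=-(n-1)/2,\dots,(n-1)/2$ and take $\bv(\theta)=(e^{\ii\nu\theta})_\nu$, which changes only its phase. Then
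\[
\frac12\sum_\pm\bv(\phi\pm h)\bv(\phi\pm h)^H=\bc\bc^H+\bs\bs^H,\qquad c_\nu=e^{\ii\nu\phi}\cos\nu h,\quad s_\nu=e^{\ii\nu\phi}\sin\nu h .
\]
Here $\|\bc\|^2\asymp n$ and $\|\bs\|^2\asymp n^3h^2$. By parity, $\bs$ is orthogonal to both $\bc$ and $\bv(\phi)$. After normalization, each of these three vectors is $e^{\ii\nu\phi}$ times a sequence whose supremum and total variation are $O(n^{-1/2})$. Summation by parts shows that normalized vectors with different centers have inner product $O(1/n)$.

It follows that $\bSigma_1$ and $\bSigma_2$ have rank $r$ and condition number $O((nh)^{-2})$, which is at most $\kappa$ if $C_1$ is large. Moreover, the normalized vector $\bs$ of $\bSigma_1$ has a projection of norm $O(1/n)$ onto the range of $\bSigma_2$. Thus $\|\bP_1-\bP_2\|>2\epsilon$, and the pair is incompatible.

Fix $p$ and all centers except $\phi_l$. The bits of $\bSigma_0$ and $\bSigma_l$ can differ only if a fixed nonzero polynomial of the form $p+\text{constant}$ vanishes within $h$ of $\phi_l$. This has probability at most $4rnh$. Hence \eqref{eq:twopoint} applies with $\varrho=8rnh$.
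\end{proof}

\subsection{The cost of Gaussian sketches}
\begin{theorem}\label{thm:gauss}
If the sketching vectors have independent $\mathcal{CN}(0,1)$ entries, then mode estimation requires $m\gtrsim S^{2r-1}$. For $r\ge3$, subspace estimation requires $m\gtrsim\kappa$.
\end{theorem}
\begin{proof}
The vectors $\bg=\ba+\bb$ and $\bg'=\ba-\bb$ are independent Gaussians, and the bit is $\sign\mathrm{Re}(\bg^H\bSigma\bg')$. Given $\bg'$, the bits of $\bSigma$ and $\bSigma'$ differ with probability $1/\pi$ times the angle between $\bSigma\bg'$ and $\bSigma'\bg'$ in $\mathbb{R}^{2n}$. If $\bu$ is a top unit eigenvector of $\bSigma$, this gives
\begin{equation}\label{eq:gauss}
\varrho\le\mathbb{E}\,\frac{\|(\bSigma-\bSigma')\bg'\|}{\|\bSigma\|\,|\bu^H\bg'|}\lesssim\frac{\|\bSigma-\bSigma'\|_\F}{n}.
\end{equation}
The last step uses H\"older's inequality, the finiteness of $\mathbb{E}|\bu^H\bg'|^{-3/2}$, and $\|\bSigma\|\ge n/r$.

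For the subspace, the entries of $\bSigma_1-\bSigma_2$ in the preceding proof are $O((nh)^2)$. Thus $\varrho\lesssim1/\kappa$.

For the modes, put $K=2r-1$. Consider the laws of $h\cos(\pi l/K)$ when $l$ is uniform on the even, or on the odd, residues modulo $2K$. Each has $r$ atoms, all of mass at least $1/K$. Their moments of order less than $K$ agree, because both averages integrate trigonometric polynomials of degree less than $K$ exactly. With $h=3\delta/(1-\cos(\pi/K))$, the corresponding matrices are incompatible. By Taylor's theorem their entries differ by at most $2(nh)^K$. So \eqref{eq:gauss} gives $\varrho\lesssim S^{-K}$. In both cases, \eqref{eq:twopoint} finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined, up to constants, the number of non-adaptive energy comparisons needed to super-resolve a fixed number of modes. We have done the same for learning a Toeplitz principal subspace of rank at least three and polynomial condition number. In both problems, designed sketches improve on Gaussian ones by a polynomial factor.

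The lower bounds concern the exact bits \eqref{eq:bit}, and we have not optimized the dependence on $r$. Our filters can have very large gain away from the modes, so they rely on accurate calibration and on the line spectrum model. It would be useful to know the optimal number of bits under a bound on that gain.

\appendices

\section{Supporting Lemmas}
For an algebraic polynomial $B$, let $\|B\|_\infty=\max_{[-1,1]}|B|$. We use two classical facts \cite{devore}. By Jackson's theorem, an $M$-Lipschitz function on $[-1,1]$ is within $CM/D$ of a polynomial of degree at most $D$. By Chebyshev's growth bound, $|B(x)|\le(2|x|)^{\deg B}\|B\|_\infty$ for real $|x|\ge1$.

\begin{lemma}[Beurling, \cite{beurling}; see also \cite{rippon}]\label{lem:beurling}
Let $f$ be entire, $M(t)=\max_{|z|=t}|f(z)|$, $0<t_1<t_2$ and $0<\mu<M(t_1)$. Put $E=\{t\in(t_1,t_2):\min_{|z|=t}|f(z)|\le\mu\}$. For an absolute constant $c>0$,
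\[
\log\frac{M(t_2)}\mu\ge c\exp\Big(\frac12\int_E\frac{dt}t\Big)\log\frac{M(t_1)}\mu .
\]
\end{lemma}

\begin{lemma}[random mask]\label{lem:mask}
Let $0<\eta\le1$ and $H\ge1$. There is a random polynomial $W$ of degree at most $C_0H/\eta$, with $0\le W\le1$ on $[-1,1]$, that has the following property. Let $x_*\in[-1,1]$, and let $Y\subset[-1,1]$ consist of at most $r$ points at distance at least $4\eta$ from $x_*$. With probability at least $2^{-2r-4}$, we have $W\le e^{-H}$ on $Y$ and $W\ge1/2$ on $[x_*-\eta,x_*+\eta]\cap[-1,1]$.
\end{lemma}
\begin{proof}
Let $f$ linearly interpolate independent fair $\{0,1\}$ values on $\eta\mathbb{Z}$. With the stated probability, the at most four grid points at distance less than $2\eta$ from $x_*$ receive $1$, and the at most $2r$ grid points at distance less than $\eta$ from $Y$ receive $0$. Then $f=1$ on $[x_*-\eta,x_*+\eta]$ and $f=0$ on $Y$.

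Jackson's theorem gives a polynomial $B$ of degree $O(1/\eta)$ within $0.1$ of $0.1+0.8f$ on $[-1,1]$. Put $W=\Phi\circ B$, where $\Phi(t)=\mathbb{P}[\mathrm{Bin}(k,t)>k/2]$ and $k=\lceil6H\rceil$. By Hoeffding's inequality, the polynomial $\Phi$ is at most $e^{-H}$ on $[0,0.2]$ and at least $1-e^{-H}$ on $[0.8,1]$.
\end{proof}

\begin{lemma}[random zoom]\label{lem:zoom}
Let $N\ge7$ be an integer and $0<\rho\le1/N$. There is a random polynomial $Z$ of degree $N$, with $\|Z\|_\infty\le1/\rho$, such that for each $x_*\in[-1,1]$ the following holds with probability at least $N\rho/10$. For all $x\in[-1,1]$ with $|x-x_*|\le\rho$,
\[
|Z(x)|\le1,\qquad \frac{|x-x_*|}{16\rho}\le|Z(x)-Z(x_*)|\le\frac{|x-x_*|}\rho .
\]
\end{lemma}
\begin{proof}
Draw $u$ uniformly from $[-1,1]$. Put $\psi(x)=N\arccos((x-u)/4)$ and $Z=\cos\psi/(2N\rho)$, a rescaled Chebyshev polynomial. The derivatives of $\psi$ in $x$ and in $u$ have modulus between $N/4$ and $N/3$.

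As $u$ varies, $\psi(x_*)$ covers at least $N/(4\pi)$ full periods of $|\cos|$. So the event $|\cos\psi(x_*)|\le N\rho/2$ has probability at least $3N\rho/(8\pi)\ge N\rho/10$. On this event $|Z(x_*)|\le1/4$. For the stated $x$ we also have $|\cos\psi(x)|\le5/6$, so $|\sin\psi(x)|\ge1/2$ and $1/(16\rho)\le|Z'(x)|\le1/(6\rho)$. The claims follow.
\end{proof}

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}
\begin{proof}
\emph{Step 1: choosing the scales.} Put
\[
L=\log(\pi/h),\qquad \ell=\min\{L,\log(c_1n/H)\},\qquad \tau_0=\frac{\log n}{4r},\qquad G=e^{\tau_0/2}=n^{1/(8r)},
\]
where the small constant $c_1$ is fixed in Step 3. For large $n$ we have $\ell\ge\frac12\log n$ and
\begin{equation}\label{eq:G}
\max\{2rL,\ H+r+2\}\le G/2 .
\end{equation}
Draw $t_1,\dots,t_{r-1}$ independently and uniformly from $[0,L]$. Take the least $\tau$ for which the closed $\tau$-neighborhood of $\{0,L,t_1,\dots,t_{r-1}\}$ in $[0,L]$ has length $\ell$. Since $\ell\le2r\tau$, we have $\tau\ge\tau_0$.

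Call the components of this neighborhood \emph{bands}, and list them in order as $[\alpha_k,\beta_k]$, $0\le k\le K$. Then $K\le r$, $\alpha_0=0$, $\beta_K=L$, and each band has length at least $\tau_0$. Put $N_k=\lfloor e^{\beta_k-\alpha_k}\rfloor\ge G^2/2$. For $k<K$, put $\rho_k=e^{\alpha_k-\alpha_{k+1}}\le1/N_k$.

Define the scale of a point $\theta$ by $t(\theta)=\log(\pi/d(\theta,\theta_*))$. All modes have scales in $[0,L]$, and a nearest mode has scale within $\log2$ of $L$. Assign a different $t_j$ to each remaining mode. With probability at least $(\tau_0/(2L))^{r-1}$, each assigned $t_j$ is within $\tau_0/2$ of the scale of its mode. Assume that this happens. Then the scale of every mode lies in a band, and
\begin{equation}\label{eq:core}
t(\theta)\le\beta_k-\tau_0/2\quad\text{for every mode $\theta$ in a band }k<K .
\end{equation}

\emph{Step 2: local coordinates.} Put $X_0(\theta)=\sin(\theta-\phi)/\pi$, with $\phi$ uniform on $\mathbb{T}$. Then $|X_0(\theta)-X_0(\theta_*)|\le e^{-t(\theta)}$. With probability at least $1/2$, every mode satisfies $|\cos((\theta+\theta_*)/2-\phi)|\ge1/(2r)$. The formula for a difference of sines then gives $|X_0(\theta)-X_0(\theta_*)|\ge e^{-t(\theta)}/(\pi r)$ on $\Theta$. Assume this as well.

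For $k<K$, draw independent zooms $Z_k$ with parameters $(N_k,\rho_k)$, and put $X_{k+1}=Z_k\circ X_k$. Condition successively on the event of Lemma~\ref{lem:zoom} at $x_*=X_k(\theta_*)$. The gaps between bands have total length $L-\ell$, so all these events hold with probability at least
\begin{equation}\label{eq:zoomprob}
\prod_{k<K}\frac{N_k\rho_k}{10}\ge20^{-r}e^{\ell-L}\gtrsim\min\Big\{1,\frac{nh}H\Big\}.
\end{equation}
Put $c_2=16^{-r}/(\pi r)$. On these events, whenever $t(\theta)\ge\alpha_k$, we have $X_k(\theta)\in[-1,1]$ and
\begin{equation}\label{eq:coord}
|X_k(\theta)-X_k(\theta_*)|\le e^{\alpha_k-t(\theta)},\qquad
|X_k(\theta)-X_k(\theta_*)|\ge c_2e^{\alpha_k-t(\theta)}\ \text{ if }\theta\in\Theta .
\end{equation}
This follows by induction on $k$. Indeed, if $t(\theta)\ge\alpha_{k+1}$, the first bound is at most $\rho_k$, so Lemma~\ref{lem:zoom} applies. Each step loses a factor of at most $16$ in the second bound.

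\emph{Step 3: the filter.} Put $C_2=1+8C_0(r+3)/c_2$. Define the degree bounds $D_K=C_2HN_K$ and $D_k=C_2N_kD_{k+1}$ for $k<K$. Draw independent masks $W_k$ with parameters
\[
(\eta_K,H_K)=\Big(\frac{c_2}{8N_K},\,H+r+2\Big),\qquad
(\eta_k,H_k)=\Big(\frac{c_2G}{8N_k},\,GD_{k+1}\Big)\quad(k<K).
\]
Set
\[
B_K=W_K,\qquad B_k=W_k\cdot(B_{k+1}\circ Z_k),\qquad A=2^{r+1}e^H\,B_0\circ X_0=2^{r+1}e^H\prod_{k=0}^KW_k\circ X_k .
\]
The law of $A$ does not depend on $\Theta$ or $\theta_*$. Downward induction gives $\deg B_k\le D_k$. Also $D_0\le C_2^{r+1}He^\ell<n/2$ if we take $c_1=C_2^{-r-1}/3$.

Since $\|Z_k\|_\infty\le e^L$, Chebyshev's bound gives $\|B_{k+1}\circ Z_k\|_\infty\le e^{2LD_{k+1}}\|B_{k+1}\|_\infty$. Iterating from $\|B_K\|_\infty\le1$ and using \eqref{eq:G}, we obtain
\begin{equation}\label{eq:growth}
\|B_k\|_\infty\le\|B_{k+1}\circ Z_k\|_\infty\le e^{2rLD_{k+1}}\le e^{H_k/2}\qquad(k<K).
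\end{equation}
This holds for every realization. It implies $|A|\le e^n$, since either $K=0$ or $H_0=GD_1\le D_0<n/2$.

\emph{Step 4: its values.} By \eqref{eq:core} and \eqref{eq:coord}, each mode $\theta$ in band $k$ satisfies $|X_k(\theta)-X_k(\theta_*)|\ge4\eta_k$. Apply Lemma~\ref{lem:mask} to $W_k$, with $x_*=X_k(\theta_*)$ and $Y$ the image under $X_k$ of the modes in band $k$. All $K+1$ mask events hold with conditional probability at least $c$. Assume that they do.

At a mode in band $k$, the factors $W_l\circ X_l$ with $l<k$ lie in $[0,1]$. If $k=K$, the remaining factor is at most $e^{-H-r-2}$. If $k<K$, then \eqref{eq:growth} and \eqref{eq:G} give
\[
|B_k(X_k(\theta))|\le e^{-H_k}e^{H_k/2}\le e^{-G/2}\le e^{-H-r-2}.
\]
In both cases $|A(\theta)|\le1/2$.

If $d(\theta,\theta_*)\le c_2h/8$, then \eqref{eq:coord} gives $|X_k(\theta)-X_k(\theta_*)|\le(c_2/8)e^{\alpha_k-L}\le\eta_k$ for every $k$. Every mask is then at least $1/2$, so $A(\theta)\ge e^H$. Multiplying the probabilities from Steps 1, 2 and 4 yields \eqref{eq:success}.
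\end{proof}

\section{Proof of Proposition~\ref{prop:design}}\label{app:design}
\begin{proof}
Put $h_*=C_3\log(4\pi/\delta)/n$ for a large constant $C_3$, so that $h_*\le n^{-1/2}$.

First consider the points at distance at least $h_*$ from $\Theta$. Use $A=(2\pi/\delta)W\circ X_0$, where $X_0$ and $c_2$ are as in Appendix~\ref{app:filter} and $W$ is a mask with $\eta=c_2h_*/(4\pi)$ and $H=\log(4\pi/\delta)$. Its degree is less than $n/2$ if $C_3$ is large, and $|A|\le e^n$. For each such point, with constant probability, $|A|\le1/2$ on $\Theta$ and $A\ge\pi/\delta$ within $ch_*$ of the point. The region is covered by $O(n)$ arcs of that radius with centers in the region. So $O(\log n)$ independent copies handle all of it with probability at least $0.95$.

Next let $j\ge0$ satisfy $h_j=2^j\delta<h_*$. The region $h_j\le d(\theta,\Theta)\le2h_j$ is covered by $O(1)$ arcs of radius $ch_j$ with centers in the region. Apply Lemma~\ref{lem:filter} with $h=h_j$ and $H=j+1$, noting that $e^H\ge2h_j/\delta$. Let $\pi_j$ be the bound \eqref{eq:success}, and use $\lceil C(j+1)/\pi_j\rceil$ independent copies. For large $C$, the failure probabilities sum to at most $0.05$ over all arcs and all $j$.

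It remains to count the copies. Indices with $2^j\le S$ contribute
\[
\lesssim\Lambda^{r-1}\sum_j(j+1)^2S2^{-j}\lesssim S\Lambda^{r-1}.
\]
For the other indices $h_j>1/n$, so they contribute $\lesssim\sum_j\big[(j+1)+(j+1)^2S2^{-j}\big]$. Every index satisfies $j+1\lesssim\log S+\log\log(1/\delta)$. This sum is therefore $O(S+\log n)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:vander}}\label{app:vander}
\begin{proof}
(a) Let $\bu$ be a unit vector in the range of $\bSigma$ that is orthogonal to $\bv(\theta_l)$ for all $l\ne k$. Since $\bSigma$ has trace $n$,
\[
\frac n{r\kappa}\le\lambda_r\le\bu^H\bSigma\bu=w_k|\bu^H\bv(\theta_k)|^2 .
\]
The last factor is at most $n$. For each $l\ne k$ it is also at most $\|\bv(\theta_k)-\bv(\theta_l)\|^2\le n^3d(\theta_k,\theta_l)^2$.

(b) Identify $\bu$ with the polynomial $Q(z)=\sum_{l=0}^{n-1}\bar u_lz^l$. The orthogonal complement of the range consists of the polynomials that vanish at all $z_k=e^{\ii\theta_k}$. Take such a $Q$ with $\|\bu\|=1$, and move $z_1$ to $z_1'$. The polynomial
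\[
Q(z)\frac{z-z_1'}{z-z_1}=Q(z)+(z_1-z_1')\frac{Q(z)}{z-z_1}
\]
belongs to the new complement. Each coefficient of $Q/(z-z_1)$ has modulus at most $\sum_l|u_l|\le\sqrt n$, so the correction has norm at most $nt$. For subspaces of equal dimension, the distance between their projectors is the largest distance from a unit vector of one to the other. The claim follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}
\begin{proof}
Put $f(z)=q(x+z)$, $Q=f-f(0)$, $M(t)=\max_{|z|=t}|f(z)|$ and $\mu=\lambda\omega>0$. The maximum of $|Q|$ on $[-\rho,\rho]$ lies between $\omega/2$ and $\omega$. Since $|Q|\le2M(t)$ on $|z|\le t$, the Schwarz lemma gives $M(t)\ge\omega t/(4\rho)$ for $t\ge\rho$. Thus $M(t_1)\ge3\mu$ at $t_1=12\lambda\rho$. The part of $E$ below $t_1$ contributes at most $\log(12\lambda)$. We may therefore assume $t_1<1$ and $E\ne\emptyset$.

The function $e^{\ii(n-1)z}Q(z)$ is a polynomial of degree at most $D=2n-2$ in $e^{\ii z}$. Lagrange interpolation at $D+1$ equally spaced points of $[-\rho,\rho]$ gives, for $|z|\le1$,
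\[
|Q(z)|\le\omega\sum_{j=0}^D\frac{(CD/\rho)^D}{j!\,(D-j)!}\le\omega\,(C'/\rho)^{2n}.
\]
Since $|f|\le\mu$ somewhere on $[-1,1]$, it follows that $\log(M(1)/\mu)\le Cn\log(2/\rho)$. Lemma~\ref{lem:beurling} with $t_2=1$ now bounds the contribution of $E\cap(t_1,1)$ by $2\log(Cn\log(2/\rho))$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
\begin{proof}
\emph{Step 1: reduction to a curve.} If the signs differ, then $F(x,s')=0$ for some $s'\in[s,s+h]$. In particular, $q$ has a zero in $[x-s',x+s']\subset J$. For a given $s'\in[h,2R^4]$, the event $s\in[s'-h,s']$ has probability at most $4h/(Ls')$.

Put $x_\pm=x\pm s'$ and
\[
\gamma=\{(x_+,x_-)\in J^2:\ 2h\le x_+-x_-\le4R^4,\ q(x_+)+q(x_-)=0\}.
\]
Cut $J$ at the real zeros of $qq'$. By Rolle's theorem this leaves at most $2N+2$ open intervals, which we call \emph{pieces}. On each piece, $q$ and $q'$ have constant nonzero signs. Discard the finitely many points of $\gamma$ with a coordinate outside the pieces. In each product of two pieces, $\gamma$ then lies on the graph of a smooth monotone function. Sum the probability bound over the roots $s'$, integrate over $x=(x_++x_-)/2$, and change variables on these graphs. The probability in the lemma is at most
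\begin{equation}\label{eq:curve}
\frac{2h}{RL}\,\mathcal{I},\qquad\text{where }\ \mathcal{I}=\int_\gamma\frac{|dx_++dx_-|}{x_+-x_-}
=\int_\gamma\Big|1-\frac{q'(x_-)}{q'(x_+)}\Big|\frac{|dx_-|}{x_+-x_-}.
\end{equation}
It suffices to prove $\mathcal{I}\lesssim N\log n+nR^3L$.

Let $I$ be a piece with left endpoint $\xi$. On the part of $\gamma$ with $x_+\in I$, the coordinate $x_-$ determines $x_+$. Also $x_-<\xi$, because $q(x_+)$ and $q(x_-)$ have opposite signs. Since $x_+-x_-\ge\max\{2h,\xi-x_-\}$, summing over the pieces gives
\begin{equation}\label{eq:crude}
\int_\gamma\frac{|dx_-|}{x_+-x_-}\lesssim(N+1)L .
\end{equation}

The trigonometric polynomial $q'$ is a constant multiple of $\prod_l\sin((t-z_l)/2)$, with fewer than $2n$ factors and $|\mathrm{Re}\,z_l-x_0|\le\pi$. The function $\frac12\cot(z/2)-1/z$ is bounded on $|\mathrm{Re}\,z|\le4$. Therefore
\begin{equation}\label{eq:factor}
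q'(t)=g(t)\prod_l(t-z_l),\qquad g\ne0\ \text{ and }\ |g'/g|\le Cn\quad\text{for }|t-x_0|\le1/2 .
\end{equation}
If $N=0$, this gives $|q''/q'|\le Cn/R$ on $J$. Then $|1-q'(x_-)/q'(x_+)|\le CnR^3$ on $\gamma$, and \eqref{eq:crude} finishes the proof. From now on let $N\ge1$.

\emph{Step 2: cancellation at isolated scales.} Let $\cZ$ consist of the zeros of $q'$ in $|z-x_0|\le3R$ and the zeros of $q$ in $J$. Then $|\cZ|\le2N+1\le4n$. For $\xi\in\cZ\cap J$ and $0<\Delta\le8R^4$, call $(\xi,\Delta)$ \emph{isolated} if no $z\in\cZ$ satisfies $n^{-4}\Delta<|z-\xi|\le n^4\Delta$. Since $R\le n^{-2}$, we have $n^4\Delta\le R$, so in that case this annulus contains no zero of $q'$ at all.

We claim that if $(\xi,\Delta)$ is isolated, and a point of $\gamma$ satisfies $x_-\le\xi\le x_+$ and $\Delta/2<x_+-x_-\le\Delta$, then
\begin{equation}\label{eq:balanced}
|1-q'(x_-)/q'(x_+)|\le C_4/n .
\end{equation}

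There is a zero of $q$ between $x_-$ and $x_+$, and by isolation it is within $n^{-4}\Delta$ of $\xi$. Translate this zero to the origin and rescale so that $\Delta=1$. Some number $k<2n$ of the $z_l$ now have modulus at most $2n^{-4}$, and the others have modulus at least $n^4/2$. By \eqref{eq:factor}, there is a constant $c_*\ne0$ such that, for real $t$,
\[
q'(t)=c_*t^k(1+O(1/n))\quad(n^{-2}\le|t|\le1),\qquad |q'(t)|\le2|c_*|(2n^{-2})^k\quad(|t|\le n^{-2}).
\]
Integrate from the origin, and note that $(k+1)(16n^{-2})^{k+1}=O(n^{-2})$ uniformly in $k$. This gives
\[
q(t)=\frac{c_*t^{k+1}}{k+1}(1+O(1/n))\quad(1/8\le|t|\le1),\qquad
|q(t)|\le\frac{|c_*|\,8^{-k-1}}{k+1}(1+O(1/n))\quad(|t|\le1/8).
\]
One of $|x_+|,|x_-|$ exceeds $1/4$, and both are at most one. Since $q(x_+)=-q(x_-)$, the other must exceed $1/8$. Hence $(x_-/x_+)^{k+1}=-1+O(1/n)$. So $k$ is even and $(x_-/x_+)^k=1+O(1/n)$, which proves \eqref{eq:balanced}.

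By \eqref{eq:crude} and $L\le n$, the points satisfying \eqref{eq:balanced} contribute $O(N)$ to $\mathcal{I}$. Let $\gamma'$ be the rest of $\gamma$. On $\gamma'$ we use $|dx_++dx_-|\le|dx_+|+|dx_-|$. We show below that $\int_{\gamma'}|dx_-|/(x_+-x_-)\lesssim N\log n$. The integral with $|dx_+|$ is bounded in the same way, using the piece that contains $x_-$ and its right endpoint.

Let $I$ be the piece containing $x_+$, let $\xi$ be its left endpoint, and put $t=\xi-x_->0$.

\emph{Step 3: points with $t\ge|I|$.} Fix $I$ and let $M=\sup_I|q|$. For these points $t\le x_+-x_-\le2t$, so $t\ge h$. Moreover $|q(\xi-t)|\le M$, and $q(\xi-t)$ has the sign opposite to that of $q$ on $I$. Thus $q$ has oscillation at least $M$ on $[\xi-t,\xi+t]$. By continuity, the same holds at the infimum $\rho\ge h$ of these values of $t$. Lemma~\ref{lem:scales}, with center $\xi$, radius $\rho$ and $\lambda=1$, bounds their contribution by $O(\log n)$. The sum over the pieces is $O(N\log n)$.

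\emph{Step 4: points with $t<|I|$.} Let $\Delta$ be the power of two with $\Delta/2<x_+-x_-\le\Delta$. Then $|I|>\Delta/4$, and $(\xi,\Delta)$ is not isolated because the point lies in $\gamma'$. Each pair $(I,\Delta)$ contributes at most $2$, so it remains to count these pairs. The count is in the spirit of well-separated pair decompositions \cite{callahan}.

Let $\mathcal{K}(\tau)$ be the number of components of the graph on $\cZ$ that joins points at distance at most $\tau$. At $\tau=\Delta/(4n^5)$, each component has diameter at most $n^{-4}\Delta$. The left endpoints of pieces longer than $\Delta/4$ therefore lie in different components. If $(\xi,\Delta)$ is not isolated, the component of $\xi$ has merged with another one by the time $\tau=n^4\Delta$. So the number of relevant pieces for this $\Delta$ is at most
\[
2\big[\mathcal{K}(\Delta/(4n^5))-\mathcal{K}(n^4\Delta)\big].
\]
The nonincreasing function $\mathcal{K}$ drops by at most $2N$ in total, and each drop is counted for $O(\log n)$ powers of two. There are thus $O(N\log n)$ pairs $(I,\Delta)$, which completes the proof.
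\end{proof}

\end{document}
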